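# A SHORT PROOF OF THE APPROXIMATION THEOREM FOR ROTATIVE FACTORIZATION MACHINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rotative Factorization Machines (RFM) model feature interactions by adding angles with attention weights. Their main theorem says that this approximates any product of $m$ features in dimension $d$ whose factors are selected by a binary relation. With probability $1-O(m/d)$, the error is $O(\sqrt{\ln d/d})$ per selected factor. The existing proof combines a volume integral, a subset expansion and a masked construction with $m$ attention heads. We give a shorter proof from two observations: one head can read any table of signs, and a product of cosines is an average of rotations. These two facts alone give arbitrarily small error for all embeddings, using $2^m$ rotations. Keeping only one rotation recovers the original output and the original bound in a few more lines.

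## 1 INTRODUCTION

Many prediction models for categorical data are built from products of feature embeddings. Factorization machines (Rendle, 2010) fix in advance which products occur, while later models learn the exponents from data. RFM (Tian et al., 2024) lets the exponent of each feature depend on the feature it is paired with. Theorem 3.1 of that paper, which we call the *RFM theorem*, states that the model can approximate every such *relation-aware* product with exponents in $\{0,1\}$.

The only proof we know is the original one, which has three parts. First, it bounds the coordinates of a random embedding by integrating over slices of a ball and comparing with an inscribed cylinder. Second, it expands a product of complex exponentials over all subsets of the factors. Third, it encodes the relation in masked three-valued vectors and decodes them with a separate head for each field.

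This paper replaces the encoding by one matrix of signs, and the expansion by the classical product-to-sum formula. Since that formula is exact, the RFM theorem, which does not restrict the width, follows with no concentration argument. The simplification does not depend on a large width, however. The same formula, together with a standard inclusion between balls, proves the theorem for a network no larger than the original. Both versions also cover the relation of a feature with itself, which the original construction misses.

## 2 PRELIMINARY

There are $N$ features, divided into $m$ fields. An input $(a_1,\dots,a_m)$ consists of one feature from each field. Feature $a$ has an angular embedding $\theta_a\in\mathbb R^d$ with $\|\theta_a\|_2\le1$, and a real embedding $e_a=\cos\theta_a$. Scalar functions act on vectors coordinatewise, and $d\geq 2$. Given $f:\mathbb R^d\times\mathbb R^d\to\{0,1\}$, the target at position $j$ is

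$$\Delta_j=e_{a_1}^{\alpha_{j,1}}\odot\cdots\odot e_{a_m}^{\alpha_{j,m}},\qquad \alpha_{j,k}=f(e_{a_j},e_{a_k}),\tag{1}$$

where $\odot$ is the coordinatewise product and a factor with exponent $0$ is omitted. The order of this interaction is $K_j=\sum_k\alpha_{j,k}$.

Put $g=\cos+\sin$. A self-attentive rotation layer with one head, followed by a linear readout $U$, computes

$$A_{j,k}=\mathrm{Sigmoid}\Big(w^\top\cos\big(W_j^Qz_{a_j}-W_k^Kz_{a_k}\big)\Big),\qquad 
\widehat\Delta_j=U\,g\Big(\sum_{k=1}^mA_{j,k}W_k^Vz_{a_k}\Big).\tag{2}$$

As in the original proof, $z_a$ is $\theta_a$ with $N$ arbitrarily small auxiliary coordinates appended. Also as there, the residual connection, normalization, amplification network and final activation are omitted, and the network may depend on $f$ and the embeddings but not on the input. Queries, keys and values can be given a common dimension by padding the parameters with zeros. The error is $\mathcal R_j=\|\widehat\Delta_j-\Delta_j\|_\infty$.

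The RFM theorem asserts that for every $f$ there is a network for which

$$\mathcal R_j=O\Big(2K_j\sqrt{\ln d/(d-1)}\Big)\quad\text{with probability at least }1-O(m/d).\tag{3}$$

Its statement leaves three conventions to its proof. The probability refers to embeddings uniform in the unit ball (their Lemma A.1). The real embedding is $\cos\theta_a$ (their Lemma A.2). Finally, $\mathrm{Sigmoid}(S)$ and $\mathrm{Sigmoid}(-S)$ are treated as $1$ and $0$ for large $S$. We adopt the first two, and keep track of the error caused by finite $S$. Appendix A.2 treats the other possible reading $e_a=\theta_a$, and shows how to dispense with the auxiliary coordinates.

## 3 METHODOLOGY

We first specify the attention weights (Section 3.1), and then the values and readout (Section 3.2).

### 3.1 RELATION-AWARE ATTENTION WITH ONE HEAD

Record the relation in the sign matrix $T\in\{\pm1\}^{N\times N}$ given by $T_{a,b}=2f(e_a,e_b)-1$. Let $\delta_a$ be the $a$-th standard basis vector of $\mathbb R^N$. For $\epsilon,S>0$, use the following in every field:

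$$z_a=\begin{bmatrix}\theta_a\\ \epsilon\delta_a\end{bmatrix},\qquad 
W^Q=\frac{\pi}{2\epsilon}\begin{bmatrix}0&I_N\end{bmatrix},\qquad 
W^K=\frac{\pi}{2\epsilon}\begin{bmatrix}0&T\end{bmatrix},\qquad 
w=S\mathbf 1.\tag{4}$$

Thus the key carries a column of $T$, and the query selects one entry of it.

### 3.2 AVERAGING OVER SIGNS

Let $P=[\,I_d\ \ 0\,]$, so that $Pz_a=\theta_a$. We complete Eq. 4 in two ways.

**Wide Network.** The values have one block of $d$ coordinates for each $\sigma\in\{\pm1\}^m$. Block $\sigma$ of $W_k^V$ is $\sigma_kP$, and $U$ averages the $2^m$ blocks.

**Narrow Network.** We keep only the block $\sigma=(1,\dots,1)$, so that $W_k^V=P$ and $U=I_d$. These are the values and readout of the original proof.

### 3.3 DISCUSSION

The two networks have the following guarantees.

**Theorem 3.1.** *Let $\|\theta_a\|_2\le1$ for all $a$, let $f$ be arbitrary, and put $\eta=\sqrt2\,me^{-S}$. Both networks satisfy $|A_{j,k}-\alpha_{j,k}|<e^{-S}$ for every input and all $j,k$. Moreover:*

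*(a) The wide network satisfies $\mathcal R_j<\eta$ for every input and every $j$.*

*(b) Fix an input, and suppose that each of its $m$ embeddings is uniformly distributed in the unit ball. With probability at least $1-m/d$, the narrow network satisfies*

$$\mathcal R_j<2\sqrt2\,K_j\sqrt{\ln d/d}+\eta\qquad\text{for all }j.$$

*The proof is in Appendix A.1.*

Either part implies the RFM theorem. Under the original convention on the sigmoid, the term $\eta$ disappears. For finite $S$ with $\eta\le\sqrt{\ln d/d}$, Eq. 3 holds with implied constant $2$ whenever $K_j\ge1$, since $2\sqrt2+1<4$. When $K_j=0$, Eq. 3 asks for zero error, which both our construction and the original one attain in the limit $S\to\infty$. Table 1 compares the arguments.

Table 1: Comparison of the proofs. Each uses $N$ auxiliary coordinates and total query dimension $N$.

| | Heads | Total value dimension | Product step | Probability step |
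|---|---|---|---|---|
| Original | $m$ | $md$ | Subset expansion | Slice integral and cylinder |
| Part (a) | $1$ | $2^md$ | Exact identity | None |
| Part (b) | $1$ | $d$ | Same identity and a Lipschitz bound | Cap inside a half-ball |

The theorem includes the case $k=j$. In the original construction a feature has equal query and key, so its weight on itself tends to $1$ whatever the value of $f(e_a,e_a)$. Our proof also works for every sign matrix $T$. Letting $T_{a,b}$ depend only on $b$, or only on the field of $b$, therefore gives the instance-aware and field-aware cases.

The estimate in Eq. 3 says little by itself. On the event used for part (b), all angles are at most $2\sqrt{\ln d/d}$ in absolute value. Since $0\le1-\prod_k\cos y_k\le\sum_ky_k^2/2$ for $|y_k|\le1$, even the constant output $\mathbf 1$ has error at most $2K_j\ln d/d$ there. We do not use this shortcut. Theorem 3.1 shows that the attention weights reproduce the relation, and part (a) recovers the product to any accuracy.

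## 4 RELATED WORK

**Feature Interaction Learning.** Learned exponents appear in AFN (Cheng et al., 2020), ARM-Net (Cai et al., 2021) and EulerNet (Tian et al., 2023). The model and theorem studied here are due to Tian et al. (2024). We retain three devices from their proof: small auxiliary coordinates, a saturated sigmoid, and the use of $\cos(\pi/2)=0$ to cancel unwanted terms. For softmax attention, the realization of prescribed patterns was studied by Bhojanapalli et al. (2020) and Likhosherstov et al. (2021).

**Products and Concentration.** Lemma A.2 below is the classical product-to-sum formula. The closest use of sign patterns that we know is by Lin et al. (2017), who approximate products by combining an activation function over signed sums of the inputs. Bounding a cap by enclosing it in a smaller ball is also standard (Ball, 1997, Lecture 2; Tkocz, 2012). It takes the place of the slicing argument, which can be found in Blum et al. (2020, Chapter 2). Our contribution is the construction in Eq. 4 and the short derivation of the RFM theorem from these tools.

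## 5 CONCLUSION

The RFM theorem follows from a table lookup and one trigonometric identity. Averaging over all sign patterns gives arbitrary accuracy with no assumption on the distribution of the embeddings, at a width exponential in $m$. A single sign pattern gives the original rate with one head. Like the original theorem, these results concern what the model can represent, and make no claim about what training finds.

## A THEORETICAL ANALYSIS

### A.1 PROOF OF THEOREM 3.1

**Lemma A.1.** *For all features $a,b$, we have $w^\top\cos(W^Qz_a-W^Kz_b)=S\,T_{a,b}$.*

*Proof.* Coordinate $c\ne a$ of the cosine is $\cos(-\frac\pi2T_{c,b})=0$. Coordinate $a$ is $\cos(\frac\pi2-\frac\pi2T_{a,b})=T_{a,b}$. $\square$

**Lemma A.2.** *Let $\mathbb E_\sigma$ denote the average over $\sigma\in\{\pm1\}^m$. For all real $y_1,\dots,y_m$,*

$$\mathbb E_\sigma\,g\Big(\sum_k\sigma_ky_k\Big)=\prod_k\cos y_k.\tag{5}$$

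*Proof.* We have $\mathbb E_\sigma e^{i\sum_k\sigma_ky_k}=\prod_k\frac12(e^{iy_k}+e^{-iy_k})=\prod_k\cos y_k$. Add the real and imaginary parts. $\square$

*Proof of Theorem 3.1.* Lemma A.1 gives $|A_{j,k}-\alpha_{j,k}|=\mathrm{Sigmoid}(-S)<e^{-S}$. The value coordinates lie in $[-1,1]$, the function $g$ is $\sqrt2$-Lipschitz, and $U$ is an average of blocks. Hence replacing $A_{j,k}$ by $\alpha_{j,k}$ changes each output coordinate by less than $\eta$. Make this replacement, fix $j$ and a coordinate $l$, and put $y_k=\alpha_{j,k}\theta_{a_k,l}$. Since $\alpha_{j,k}\in\{0,1\}$, coordinate $l$ of the target is $\prod_k\cos y_k$.

(a) Coordinate $l$ of the wide output is the left side of Eq. 5, so it equals the target.

(b) Coordinate $l$ of the narrow output is $g(\sum_ky_k)$. By Eq. 5 and $\mathbb E_\sigma|1-\sigma_k|=1$,

$$\Big|g\Big(\sum_ky_k\Big)-\prod_k\cos y_k\Big|\le\sqrt2\;\mathbb E_\sigma\Big|\sum_k(1-\sigma_k)y_k\Big|\le\sqrt2\sum_k|y_k|.$$

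It remains to show that, with probability at least $1-m/d$, all $md$ coordinates $\theta_{a_k,l}$ have absolute value at most $t=2\sqrt{\ln d/d}$. We may assume $t<1$. Let $u$ be a coordinate unit vector. If $\|x\|_2\le1$ and $u^\top x>t$, then

$$\|x-tu\|_2^2=\|x\|_2^2-2t\,u^\top x+t^2<1-t^2.$$

So the cap $\{u^\top x>t\}$ lies in one half of the ball with center $tu$ and radius $\sqrt{1-t^2}$. This cap and its opposite therefore have total probability at most $(1-t^2)^{d/2}\le e^{-dt^2/2}=d^{-2}$. A union bound over the $md$ coordinates finishes the proof. $\square$

### A.2 OTHER READINGS OF THE STATEMENT

The proof above does not use the following two remarks. They show that the conclusion also holds when the statement of the RFM theorem is read differently.

**Arbitrary Real Embeddings.** The last line of the original proof writes $e_a=\theta_a$, although the lemma it invokes uses $e_a=\cos\theta_a$. Part (a) covers both choices, and indeed any $e_a\in[-1,1]^d$. Let $\Phi$ be the $d\times N$ matrix with columns $\arccos e_a$, and take $P=[\,0\ \ \Phi/\epsilon\,]$. Then $\cos(Pz_a)=e_a$, and the value coordinates lie in $[-\pi,\pi]$. The same proof gives $\mathcal R_j<\pi\eta$.

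**No Auxiliary Coordinates.** For $e_a=\cos\theta_a$, both parts hold with $z_a=\theta_a$ and $P=I_d$, if the query dimension is allowed to be $2N^2$. Only Lemma A.1 needs replacing.

The function $F(x',x'')=2f(\cos x',\cos x'')-1$ is even on the finite set $Z=\{\pm(\theta_a,\theta_b)\}\subset\mathbb R^{2d}$. Choose a small vector $\xi=(\xi',\xi'')$ that is not orthogonal to any difference of distinct points of $Z$. The numbers $e^{i\xi^\top x}$, $x\in Z$, are then distinct, so Lagrange interpolation gives coefficients $c_r\in\mathbb C$ with

$$F(x)=\sum_{r=0}^{|Z|-1}c_re^{ir\xi^\top x}\qquad(x\in Z).$$

Averaging over $\pm x$ and taking real parts gives $F(x)=\sum_r\mathrm{Re}(c_r)\cos(r\xi^\top x)$. Let row $r$ of $W^Q$ be $r\xi'^\top$, let row $r$ of $W^K$ be $-r\xi''^\top$, and put $w_r=S\,\mathrm{Re}(c_r)$. Then $w^\top\cos(W^Q\theta_a-W^K\theta_b)=S\,F(\theta_a,\theta_b)=S\,T_{a,b}$, as required.
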